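\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\T}{\mathsf T}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\itw}{itw}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Factorized binary polynomial optimization\\ with many blocks and many products}
\author{Claude}
\date{Autonomous unpublished manuscript}

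\begin{document}
\maketitle

\begin{abstract}
In factorized binary polynomial optimization, the variables are split into blocks, and one maximizes a sum of products of linear functions of distinct blocks. Del Pia gave a strongly polynomial algorithm for a fixed number of blocks and products. We extend this theorem to instances in which both numbers are unbounded. Our main result is that binary polynomial optimization is strongly polynomial for fixed \emph{gradient width,} a variant of treewidth in which the variables in a bag are charged by the rank of their partial derivatives. The algorithm needs no blocks, factorization, or tree decomposition as input. We also determine exactly which patterns of blocks and products are tractable, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$ and allowing arbitrary linear terms: each block must occur in a bounded number of products, and the graph of the blocks must have bounded treewidth. Under the Exponential Time Hypothesis, our exponent is optimal up to a logarithmic factor for every pattern.
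\end{abstract}

\section{Introduction}

Binary polynomial optimization asks for the maximum of a polynomial over the vertices of the unit cube. In its \emph{explicit} form, the input is a hypergraph $H=(V,E)$, with $E\neq\emptyset$ and $|e|\ge2$ for $e\in E$, together with rational coefficients $c_k$ and $c_e\ne0$:
\begin{equation}\label{E}\tag{E}
\max\Big\{f(x):=\sum_{k\in V}c_kx_k+\sum_{e\in E}c_e\prod_{k\in e}x_k \;:\; x\in\{0,1\}^V\Big\}.
\end{equation}
Del Pia \cite{dP24} introduced the \emph{factorized} form
\begin{equation}\label{F}\tag{F}
\max\Big\{\sum_{I\in\I}\prod_{j\in I}\inner{c^{I,j}}{x^j} \;:\; x^j\in\{0,1\}^{n_j}\ \ \forall j\in[s]\Big\},
\end{equation}
where $\I$ is a family of nonempty subsets of $[s]$, possibly with repetitions, and $c^{I,j}\in\Q^{n_j}$. We call the vectors $x^j$ \emph{blocks} and set $n:=\max_j n_j$. The main theorem of \cite{dP24} solves Problem~\ref{F} in strongly polynomial time when $s$ and $|\I|$ are fixed. The dominant factor in the running time is $n^{\sum_{I\in\I}(|I|-1)}$, so every nonlinear product raises the exponent.

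In this paper we show that the exponent depends only on how the products are arranged locally. Our most general statement concerns Problem~\ref{E}. Let $\partial_kf$ be the partial derivative of $f$ with respect to $x_k$. The \emph{gradient matrix} $D$ has one row for each $k\in V$, and this row lists the coefficients of the nonconstant monomials of $\partial_kf$. Thus $D$ has at most $\sum_{e\in E}|e|$ columns. For quadratic $f$ it is the Hessian, up to zero columns. Writing $D_S$ for the rows indexed by $S$, we define
\[
\rho(X):=\rank(D_{X\cap V})+|X\cap E|\qquad\forall X\subseteq V\cup E.
\]
A \emph{tree decomposition} of a graph is a tree whose nodes carry sets of vertices, called \emph{bags,} such that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique then lies in a bag. The \emph{incidence graph} of $H$ has vertex set $V\cup E$ and joins $k$ to $e$ when $k\in e$. We define the \emph{gradient width} $\gw(f)$ as the least $w$ such that the incidence graph has a tree decomposition with $\rho(X)\le w$ for every bag $X$. A bag may contain any number of variables.

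\begin{theorem}\label{th main}
Problem~\ref{E} can be solved with $(|V|+|E|)^{O(\gw(f))}$ arithmetic operations by an algorithm whose only input is $f$. For fixed gradient width, the algorithm is strongly polynomial.
\end{theorem}

For Problem~\ref{F} we obtain an explicit exponent and a converse. Let $\J$ be the family of members of $\I$ with at least two elements. We call $\cP=(s,\J)$ the \emph{pattern} of the instance. A pattern does not restrict the sizes of the blocks, the coefficients, or the linear terms. The \emph{degree} $d_j$ is the number of members of $\J$ containing $j$. The \emph{block graph} has vertex set $[s]$, and joins two indices if some member of $\J$ contains both. For $B\subseteq[s]$, let
\[
\mu(B):=\sum_{I\in\J}\min\{|I\cap B|,\,|I|-1\}.
\]
The \emph{width} $\omega(\cP)$ is the least $w$ such that the block graph has a tree decomposition with $\mu(B)\le w$ for every bag $B$. A class of patterns has bounded width if and only if its degrees and the treewidths of its block graphs are bounded (Lemma~\ref{lem ports}).

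\begin{theorem}\label{th F}
Problem~\ref{F} can be solved in strongly polynomial time for fixed $\omega(\cP)$, with no bound on $s$ or $|\I|$. Given a tree decomposition of the block graph with $b$ bags, all satisfying $\mu(B)\le w$, it can be solved with $(n+1)^w\poly(n,s,|\I|,b)$ arithmetic operations on numbers of polynomial size.
\end{theorem}

The decomposition with the single bag $[s]$ gives $w=\sum_{I\in\I}(|I|-1)$, which is the exponent in \cite{dP24}. For a cycle of $s$ bilinear products, that exponent is $s$, while ours is at most $5$. The next theorem shows that no further class of patterns is tractable.

\begin{theorem}\label{th dichotomy}
Assume $\mathrm{FPT}\ne\mathrm{W}[1]$, and let $\mathcal K$ be a recursively enumerable class of patterns. Problem~\ref{F}, restricted to instances with pattern in $\mathcal K$, can be solved in polynomial time if and only if $\mathcal K$ has bounded width.
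\end{theorem}

The width also governs the exponent for each individual pattern. We denote by $L$ the encoding length of an instance.

\begin{theorem}\label{th ETH}
There is an absolute constant $C$ with the following property. Fix a pattern of width $\omega\ge3$, and suppose that Problem~\ref{F} with this pattern can be solved in time $O(L^\beta)$, where $\beta\ge1$. Then 3-SAT with $m$ clauses can be solved in time $2^{C\beta m\log\omega/\omega}\poly(m)$. If the block graph is complete, the factor $\log\omega$ can be omitted.
\end{theorem}

The Exponential Time Hypothesis (ETH) implies that, for some $\eta>0$, 3-SAT has no $O(2^{\eta m})$ algorithm \cite{IPZ}. Under ETH we therefore have $\beta=\Omega(\omega/\log\omega)$ for all patterns, and $\beta=\Omega(\omega)$ for complete block graphs. For example, with $r$ products of $s\ge 2$ factors each, plus linear terms, the exponent $r(s-1)$ is optimal up to a constant factor, jointly in $r$ and $s$.

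\smallskip
Our algorithms start from an idea used in \cite{AFLS,HCR,dP24,Har}: when derivatives have low rank, a hyperplane arrangement yields a short list of candidate solutions. We apply it separately to many sets of variables, with one rule for breaking ties, so that all lists contain restrictions of the same optimal solution. In Theorem~\ref{th main} we do not know how to find a good tree decomposition. We avoid this task by placing the lists for all closed sets of low rank in one linear program. Solving a constraint problem without finding its decomposition is an idea of Chen and Dalmau \cite{CD}; see \cite{GGS} for optimization problems. The argument that our linear program is exact is the one known for Sherali--Adams relaxations under bounded treewidth \cite{WJ,BM}.

Theorems~\ref{th dichotomy} and~\ref{th ETH} follow the approach of Grohe \cite{Gro} and Marx \cite{Marx} to constraint satisfaction. Their reductions may use arbitrary constraints, whereas we have only one product of linear functions for each member of $\J$. The new step is a simulation that works within this restriction on every pattern (Proposition~\ref{prop sim}).

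\smallskip
We mention two consequences. The first removes the bound on the number of blocks from Corollary~4 of \cite{dP24}.

\begin{corollary}\label{cor quad}
Let $Q$ be a symmetric rational matrix with zero diagonal. Suppose that its indices can be partitioned into sets $V_1,\dots,V_s$ so that the rows indexed by each $V_j$ have fixed rank, and the graph on $[s]$ that joins $i\ne j$ when $Q_{V_i,V_j}\ne0$ has fixed treewidth. Then $x^\T Qx+\inner cx$ can be maximized over binary points in strongly polynomial time. The partition need not be given.
\end{corollary}

The second concerns the approximation of a tensor in least squares by a sum (\emph{binary} factorization) or a disjunction (\emph{Boolean} factorization) of $t$ outer products of binary vectors. The corresponding statements in \cite{dP24} require a factorization of the input tensor, and treat the Boolean problem only for $t=1$. The $j$th \emph{unfolding} of a tensor is the matrix whose $k$th row lists the entries with $j$th index $k$. Its rank is at most the rank of the tensor.

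\begin{corollary}\label{cor BTF}
Fix $s,t,r$. The rank-$t$ binary and Boolean tensor factorization problems can be solved in strongly polynomial time for rational tensors of order $s$, given by their entries, whose unfoldings have rank at most $r$.
\end{corollary}

Section~\ref{sec hard} contains the lower bounds. Section~\ref{sec vs} relates the two notions of width. The algorithms and the corollaries are in Section~\ref{sec proofs}, and Section~\ref{sec comp} compares our results with earlier ones.

\section{Hardness}\label{sec hard}

\subsection{Port systems}

A \emph{port} of a pattern is a pair $(I,j)$ with $j\in I\in\J$, where repeated members of $\J$ give distinct ports. Let $\Pi$ be the set of ports, and let $\Pi_j$ be the set of the $d_j$ ports with second component $j$. The \emph{port graph} $G^*$ joins distinct ports $(I,j)$ and $(I',j')$ if $j=j'$ or if $j,j'$ are adjacent in the block graph. We assume $\J\ne\emptyset$, since otherwise the objective is linear.

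\begin{lemma}\label{lem ports}
Let $\cP$ have width $\omega$, maximum degree $\Delta$, and block graph $G$. Then
\[
\omega\le\tw(G^*)+1\le2\omega,\qquad \Delta\le\omega\le\Delta(\tw(G)+1),\qquad \tw(G)\le2\omega.
\]
A tree decomposition of $G^*$ with bags of cardinality at most $w$ yields, in polynomial time, one of $G$ with $\mu(B)\le w$ for every bag $B$.
\end{lemma}

\begin{proof}
Since $\sum_{j\in B}d_j=\sum_{I\in\J}|I\cap B|$, we have $\mu(B)\le\sum_{j\in B}d_j\le2\mu(B)$. Replacing each $j$ by $\Pi_j$ in a decomposition of $G$ thus gives $\tw(G^*)+1\le2\omega$.

Conversely, take a decomposition of $G^*$ and replace each bag $X$ by $B:=\{j:\emptyset\ne\Pi_j\subseteq X\}$, so that $\mu(B)\le|X|$. The new bags containing $j$ form an intersection of subtrees, hence a subtree. If $j,j'$ are adjacent, then $\Pi_j\cup\Pi_{j'}$ is a clique, so some new bag contains both. Adding a leaf bag for each index of degree zero gives a decomposition of $G$.

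The other inequalities follow from $\mu(\{j\})=d_j$, from $\mu(B)\le\Delta|B|$, and from the fact that $G$ without its isolated vertices is isomorphic to a subgraph of $G^*$.
\end{proof}

A \emph{port system} of \emph{load} $q$ consists of a set $Y$ of Boolean variables and, for every port $\pi$, a set $Y_\pi\subseteq Y$ with $|Y_\pi|\le q$ and a constraint $C_\pi\subseteq\{0,1\}^{Y_\pi}$. We say that $\pi$ \emph{holds} the variables in $Y_\pi$. For each variable, the ports holding it must induce a nonempty connected subgraph of $G^*$. The system is \emph{satisfiable} if some assignment of $Y$ restricts to a member of $C_\pi$ for every $\pi$.

\begin{proposition}\label{prop sim}
Given a pattern $\cP$ and a port system of load $q$, one can construct, in time polynomial in $s+|\Pi|+2^q$, an instance of Problem~\ref{F} with pattern $\cP$ and a number $\gamma$ such that the system is satisfiable if and only if the optimal value is at least $\gamma$.
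\end{proposition}

\subsection{Encoding integer points in a block}

The next lemma lets a block store an integer vector in such a way that every function of two of its coordinates becomes affine.

\begin{lemma}\label{lem code}
Let $d,R$ be positive integers and $Z:=\{-R,\dots,R\}$. In time polynomial in $d+R$, one can construct integers $N,\kappa\ge1$ and affine maps $u:\R^N\to\R^d$ and $\phi:\R^N\to\R$ for which there is a map $\chi:Z^d\to\{0,1\}^N$ with the following properties.
\begin{enumerate}
\item[(i)] For $z\in Z^d$, we have $u(\chi(z))=z$ and $\phi(\chi(z))=\|z\|^2$.
\item[(ii)] For binary $x\notin\chi(Z^d)$, we have $\phi(x)-\|u(x)\|^2\ge\kappa^{-2}$.
\item[(iii)] If $g:Z^d\to\Q$ is a sum of functions of at most two coordinates, given by tables, then one can compute in polynomial time an affine function $\hat g$ with $\hat g(\chi(z))=g(z)$ for all $z\in Z^d$.
\end{enumerate}
\end{lemma}

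\begin{proof}
Let $K:=2R+1$. Let $\mathcal A$ consist of the unit vectors $\mathbf e_i$ of $\R^d$, and of the vectors $K\mathbf e_i+\mathbf e_l$ and $K\mathbf e_i-\mathbf e_l$ for all ordered pairs $i\ne l$. The mixed terms cancel in $\sum_{a\in\mathcal A}aa^\T$, so this matrix is $\kappa$ times the identity, where $\kappa:=1+2(d-1)(K^2+1)$.

For $a\in\mathcal A$, set $\ell_a:=R\|a\|_1$, and introduce a binary variable $x_{a,b}$ for each integer $b$ with $-\ell_a<b\le\ell_a$. Define
\begin{align*}
t_a&:=-\ell_a+\sum_bx_{a,b}, & \theta_a&:=\ell_a^2+\sum_b(2b-1)x_{a,b},\\
u&:=\frac1\kappa\sum_{a\in\mathcal A}t_aa, & \phi&:=\frac1\kappa\sum_{a\in\mathcal A}\theta_a.
\end{align*}
The weights $2b-1$ increase strictly, and $\sum_{b=-\ell_a+1}^{t}(2b-1)=t^2-\ell_a^2$. Hence, at a binary point, $\theta_a\ge t_a^2$, with equality if and only if the variables $x_{a,b}$ equal to one are those with $b\le t_a$.

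Let $\chi(z)$ be the point with $x_{a,b}=1$ exactly when $b\le\inner az$. Since $|\inner az|\le\ell_a$, at this point $t_a=\inner az$ and $\theta_a=\inner az^2$. This gives (i).

For (ii), expanding the squares shows that
\[
\kappa\big(\phi-\|u\|^2\big)=\sum_{a\in\mathcal A}(\theta_a-t_a^2)+\sum_{a\in\mathcal A}\big(t_a-\inner au\big)^2 .
\]
At a binary point $x$ all terms on the right are nonnegative. If they all vanish, then $u_i=t_{\mathbf e_i}\in Z$ for every $i$, and $x=\chi(u)$. Otherwise $\kappa^2(\phi-\|u\|^2)$ is a positive integer.

For (iii), it suffices to treat one summand. Take $a=\mathbf e_i$ if it depends on $z_i$ only, and $a=K\mathbf e_i+\mathbf e_l$ if it depends on $z_i,z_l$. In either case, $\inner az$ encodes its arguments bijectively by an integer in $[-\ell_a,\ell_a]$, so the summand has the form $h(\inner az)$. The affine function $h(-\ell_a)+\sum_b\big(h(b)-h(b-1)\big)x_{a,b}$ has this value at $\chi(z)$.
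\end{proof}

\subsection{Proof of Proposition~\ref{prop sim}}

Let $Q:=2^q$, $R:=sQ^2$, and $Z:=\{-R,\dots,R\}$. For $z\in Z^\Pi$, we write $z^j$ for its restriction to $\Pi_j$. All constructions below take time polynomial in $s+|\Pi|+Q$. We first turn the port system into two equations for each product.

\begin{claim}\label{cl eq}
One can construct integer-valued functions $p_{I,j}$ on $Z^{\Pi_j}$, for $(I,j)\in\Pi$, each a sum of functions of one coordinate, such that the port system is satisfiable if and only if some $z\in Z^\Pi$ satisfies
\begin{equation}\label{eq system}
\sum_{j\in I}z_{I,j}=0,\qquad\sum_{j\in I}p_{I,j}(z^j)=0\qquad\forall I\in\J.
\end{equation}
\end{claim}

\begin{proof}
Fix $I\in\J$, and let $j_1,j_2$ be its two smallest elements. From each $z_{I,j}$ we read a number in $\{0,\dots,Q-1\}$:
\[
\tau_{I,j_1}:=\big\lfloor z_{I,j_1}/(sQ)\big\rfloor\bmod Q,\qquad \tau_{I,j}:=(-z_{I,j})\bmod Q\quad(j\ne j_1).
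\]
Any prescribed values of these numbers arise from a solution in $Z^I$ of $\sum_{j\in I}z_{I,j}=0$. Indeed, take
\[
z_{I,j_1}=sQ\tau_{I,j_1}+\sum_{j\in I\setminus\{j_1\}}\tau_{I,j},\qquad z_{I,j_2}=-\tau_{I,j_2}-sQ\tau_{I,j_1},
\]
and $z_{I,j}=-\tau_{I,j}$ for the remaining $j$. For each port $\pi$, we interpret the lowest $|Y_\pi|$ bits of $\tau_\pi$ as an assignment $\alpha_\pi(z_\pi)$ of $Y_\pi$.

Consider the following \emph{test functions.} For each port $\pi$, take the indicator of $\alpha_\pi(z_\pi)\notin C_\pi$. For each edge $\pi\pi'$ of $G^*$ and each $y\in Y_\pi\cap Y_{\pi'}$, take $\alpha_\pi(z_\pi)_y-\alpha_{\pi'}(z_{\pi'})_y$. The ports holding a variable are connected. Hence all test functions vanish if and only if the $\alpha_\pi(z_\pi)$ are the restrictions of a satisfying assignment.

Each test function involves ports of one block or of two adjacent blocks. Assign it to some $I\in\J$ containing these blocks. Multiply the $i$th test function assigned to $I$ by $2^i$, and add the results. As the test functions take values in $\{-1,0,1\}$, the sum vanishes if and only if all of them do. Let $p_{I,j}$ collect the terms of this sum that depend on a coordinate of $z^j$.
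\end{proof}

\begin{claim}\label{cl quad}
One can construct blocks $x^j$, affine functions $\psi_j(x^j)$ and $v_{I,j}(x^j)$, and a rational $\delta\in(0,1)$ such that the minimum over binary points of
\[
\Phi(x):=\sum_j\psi_j+2\sum_{I\in\J}\ \sum_{j,l\in I,\ j<l}v_{I,j}v_{I,l}
\]
is zero if \eqref{eq system} has a solution, and is at least $\delta^2$ otherwise.
\end{claim}

\begin{proof}
A block of degree zero receives one dummy variable and $\psi_j:=0$, and we ignore it below. To every other block we apply Lemma~\ref{lem code} with $d=d_j$, obtaining $\kappa_j,\phi_j,\chi_j$, and $u_j=(u_{I,j})_{I\ni j}$. Here and below, $I$ ranges over $\J$. The functions $p_{I,j}$ and
\[
g_j(z^j):=2\sum_{I\ni j}z_{I,j}\,p_{I,j}(z^j),\qquad h_j(z^j):=\sum_{I\ni j}p_{I,j}(z^j)^2
\]
are sums of polynomially many functions of at most two coordinates. Using part (iii) of the lemma, we set
\[
v_{I,j}:=u_{I,j}+\delta\hat p_{I,j},\qquad\psi_j:=\phi_j+\delta\hat g_j+\delta^2\hat h_j,\qquad S_j:=\psi_j-\sum_{I\ni j}v_{I,j}^2.
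\]
Then
\begin{align}
S_j&=\big(\phi_j-\|u_j\|^2\big)+\delta\Big(\hat g_j-2\sum_{I\ni j}u_{I,j}\hat p_{I,j}\Big)+\delta^2\Big(\hat h_j-\sum_{I\ni j}\hat p_{I,j}^{\,2}\Big),\label{eq S}\\
\Phi&=\sum_jS_j+\sum_{I\in\J}\Big(\sum_{j\in I}v_{I,j}\Big)^2.\label{eq Phi}
\end{align}
Let $\Gamma$ be a positive integer that bounds every $\kappa_j^2$, the absolute values of the last two parentheses in \eqref{eq S} at binary points, and $|\sum_{j\in I}p_{I,j}(z^j)|$ for all $I$ and $z$. The triangle inequality provides such a $\Gamma$ of polynomial size. Choose $\delta:=1/(4\Gamma^2)$.

If $x^j$ is in the image of $\chi_j$, all three parentheses in \eqref{eq S} vanish, so $S_j=0$. At any other binary point,
\[
S_j\ge\frac1\Gamma-2\delta\Gamma=\frac1{2\Gamma}\ge\delta^2.
\]
By \eqref{eq Phi}, it remains to consider points with $x^j=\chi_j(z^j)$ for all $j$. At such a point,
\[
\sum_{j\in I}v_{I,j}=\sum_{j\in I}z_{I,j}+\delta\sum_{j\in I}p_{I,j}(z^j)
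\]
is an integer multiple of $\delta$. The first term is an integer and the second has absolute value at most $1/4$. Hence the sum vanishes exactly when both equations for $I$ in \eqref{eq system} hold.
\end{proof}

We now replace the quadratic form associated with $I$ by a single product, using a limiting device familiar from border rank \cite{Bini}. Let $\Lambda$ be an integer of polynomial size that bounds all $|v_{I,j}|$ at binary points. For $0<\varepsilon\le1$, the expression
\begin{equation}\label{eq border}
\varepsilon^{-2}\Big(\prod_{j\in I}(1+\varepsilon v_{I,j})-1-\varepsilon\sum_{j\in I}v_{I,j}\Big)
\end{equation}
differs from $\sum_{j<l}v_{I,j}v_{I,l}$ by at most $\varepsilon(1+\Lambda)^s$ at binary points. Take $\varepsilon:=\delta^2/\big(6|\J|(1+\Lambda)^s\big)$, and let $\tilde\Phi$ be obtained by substituting \eqref{eq border} in $\Phi$. Then $|\tilde\Phi-\Phi|\le\delta^2/3$. By Claims~\ref{cl eq} and~\ref{cl quad}, the port system is satisfiable if and only if $\max(-\tilde\Phi)\ge-\delta^2/2$.

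The function $-\tilde\Phi$ is the sum of a constant $\gamma_0$, a linear function, and one product of affine functions for each $I\in\J$. To make the factors linear, add a variable $x^j_0$ to each block, and multiply the constant term of every factor in block $j$ by $x^j_0$. Drop $\gamma_0$ and call the resulting function $F$. Let $\Theta$ be an integer of polynomial size that exceeds $2|F|$ at all binary points. Every maximizer of $F+\Theta\sum_{j\in[s]}x^j_0$ has all $x^j_0=1$. This objective has pattern $\cP$, and the proposition holds with $\gamma:=s\Theta-\gamma_0-\delta^2/2$. \qed

\subsection{Proofs of Theorems~\ref{th dichotomy} and~\ref{th ETH}}

Recall that a graph is a \emph{minor} of $G$ if its vertices can be mapped to disjoint nonempty connected vertex sets of $G$, called \emph{branch sets,} so that adjacent vertices go to sets joined by an edge. In the port systems below, a port that is given no variables has the trivial constraint.

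\begin{proof}[Proof of Theorem~\ref{th dichotomy}]
Bounded width is sufficient by Theorem~\ref{th F}. Suppose that $\mathcal K$ has unbounded width. We reduce from the problem of deciding whether a graph with $\nu$ vertices has a clique of size $k\ge2$, which is W[1]-complete with parameter $k$ \cite{DF}.

By Lemma~\ref{lem ports}, the port graphs of $\mathcal K$ have unbounded treewidth. Every graph of sufficiently large treewidth has the $k\times k$ grid as a minor \cite{RS}. We can therefore enumerate $\mathcal K$ until exhaustive search finds a port graph with such a minor, with branch sets $X_{a,b}$ for $a,b\in[k]$. The time spent is a computable function of $k$.

Name the vertices of the input graph by strings of $\lceil\log_2\nu\rceil$ bits, and introduce $k$ strings $y^1,\dots,y^k$ of Boolean variables of this length. Each port in $X_{a,b}$ holds $y^a$ and $y^b$. If $a\ne b$, its constraint says that they name adjacent vertices; if $a=b$, it allows all assignments. The ports holding $y^a$ are those in row $a$ and column $a$ of the grid, so they are connected. This port system has load at most $2\lceil\log_2\nu\rceil$, and it is satisfiable exactly when the clique exists.

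By Proposition~\ref{prop sim}, a polynomial time algorithm for $\mathcal K$ would solve the clique problem in time $g(k)\nu^{O(1)}$ for a computable $g$. This gives $\mathrm{FPT}=\mathrm{W}[1]$.
\end{proof}

For a graph $G$, let $G^{(h)}$ be obtained by replacing each vertex with a clique of size $h$ and each edge with a complete bipartite graph. We use the embedding theorem of Marx \cite[Theorem~3.1]{Marx} in the following form. \emph{There is an absolute constant $c$ such that, for every fixed graph $G$ of treewidth at least $k\ge2$, every graph with no isolated vertices and with a sufficiently large number $m'$ of edges is a minor of $G^{(h)}$, where $h=\lceil cm'\log k/k\rceil$. The branch sets can be found in time polynomial in $m'$.}

\begin{proof}[Proof of Theorem~\ref{th ETH}]
Take a formula with $m$ clauses, where $m$ is large. Its variable--clause incidence graph has between $m$ and $3m$ edges and no isolated vertices. By Lemma~\ref{lem ports}, we may apply the embedding theorem with $G=G^*$ and $k=\omega-1$. Project the branch sets to $G^*$. Each variable and each clause receives a connected set of ports, and each port lies in at most $h=O(1+m\log\omega/\omega)$ of these sets. If a variable occurs in a clause, their sets intersect or are joined by an edge.

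Let a port hold each variable whose set contains it, as well as the variables of each clause whose set contains it. Its constraint says that these clauses are satisfied. The ports holding a variable form the union of its own set and the sets of its clauses, which is connected. We obtain a port system of load at most $3h$ that is equivalent to the formula. Since the pattern is fixed, Proposition~\ref{prop sim} produces an instance in time $O(2^{C'h})$, for an absolute constant $C'$. The assumed algorithm solves it in time $O(2^{C'\beta h})$.

If the block graph is complete, then so is $G^*$, and every nonempty set of ports is connected. In this case we distribute the clauses evenly among the $|\Pi|\ge\omega$ ports, which gives load at most $3\lceil m/\omega\rceil$.
\end{proof}

\section{Width: explicit vs factorized}\label{sec vs}

In this section we show that bounded gradient width covers sparsity, low rank, and patterns of bounded width.

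\begin{observation}\label{obs blocks}
Let $V_1,\dots,V_s$ be a partition of $V$. Consider the graph on $[s]$ that joins $i\ne j$ when some $e\in E$ meets both $V_i$ and $V_j$. If it has a tree decomposition with $\sum_{j\in B}\rho(V_j)\le w$ for every bag $B$, then $\gw(f)\le w+1$.
\end{observation}

\begin{proof}
Replace each bag $B$ by $X:=\bigcup_{j\in B}V_j$. Then $\rho(X)\le w$, since rank is subadditive. The parts met by an edge $e$ form a clique, so $e\subseteq X$ for some new bag $X$. Attach to it a leaf with bag $X\cup\{e\}$. The result is a tree decomposition of the incidence graph.
\end{proof}

We denote by $\itw(H)$ the treewidth of the incidence graph of $H$.

\begin{proposition}\label{prop compare}
We have $\gw(f)\le\itw(H)+1$ and $\gw(f)\le\rank(D)+1$. If $f$ is the expansion of an instance of Problem~\ref{F} with pattern $\cP$, then $\gw(f)\le2\omega(\cP)+1$ and $\rank(D)\le s|\I|$.
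\end{proposition}

\begin{proof}
The first inequality follows from $\rho(X)\le|X|$, and the second from Observation~\ref{obs blocks} with one part. For a factorized objective,
\begin{equation}\label{eq derivative}
\frac{\partial f}{\partial x^j_k}=\sum_{I\in\I:\ j\in I}c^{I,j}_k\lambda_{I,j},\qquad\text{where}\quad\lambda_{I,j}:=\prod_{l\in I\setminus\{j\}}\inner{c^{I,l}}{x^l}.
\end{equation}
The polynomials $\lambda_{I,j}$ do not depend on $k$, and they are constant for $I\notin\J$. Thus the set $V_j$ of variables of block $j$ satisfies $\rho(V_j)\le d_j\le|\I|$. This gives the bound on $\rank(D)$. The bound on $\gw(f)$ follows from Observation~\ref{obs blocks} and $\sum_{j\in B}d_j\le2\mu(B)$.
\end{proof}

Every $I\in\J$ lies in a bag, so $|I|\le\omega(\cP)+1$. An instance of fixed width can therefore be expanded in strongly polynomial time. By Theorem~\ref{th main} it remains tractable after the expansion, when its blocks and factors are no longer known.

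\section{Proofs of main results}\label{sec proofs}

\subsection{Lists of candidates}

Order the variables, and let $x^*$ be the lexicographically largest optimal solution.

\begin{observation}\label{obs sign}
For every variable $x_k$, we have $x^*_k=1$ if and only if $\partial_kf(x^*)\ge0$.
\end{observation}

\begin{proof}
Raising $x_k$ from zero to one changes the objective by $\partial_kf$, which does not depend on $x_k$. If $x^*_k=1$, optimality gives $\partial_kf(x^*)\ge0$. If $x^*_k=0$ and $\partial_kf(x^*)\ge0$, raising $x_k$ gives a lexicographically larger optimal solution, a contradiction.
\end{proof}

The next lemma is a version of the classical enumeration of the cells of a hyperplane arrangement \cite{EOS}. We include a proof because we need to handle ties, and we need a bound with no hidden dependence on the rank.

\begin{lemma}\label{lem signs}
Let $A\in\Q^{m\times p}$ have rows $a_1,\dots,a_m$ and rank $r$, and let $b\in\Q^m$. For $\lambda\in\R^p$, define $\sigma(\lambda)\in\{0,1\}^m$ by $\sigma(\lambda)_k=1$ if and only if $\inner{a_k}\lambda+b_k\ge0$. A list of at most $(m+1)^r$ binary vectors that includes every $\sigma(\lambda)$ can be computed with $(m+1)^r\poly(m,p)$ arithmetic operations on numbers of polynomial size.
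\end{lemma}

\begin{proof}
Let $\varepsilon$ be an indeterminate, and set $b'_k:=b_k+\varepsilon^k$. At most $(m+1)^r$ sets $J\subseteq[m]$, including the empty set, index linearly independent rows. For each of them, let $\nu^J:=-(A_JA_J^\T)^{-1}b'_J$ and
\[
g^J_k:=\begin{cases}\nu^J_k&\text{if }k\in J,\\ \inner{a_k}{A_J^\T\nu^J}+b'_k&\text{if }k\notin J.\end{cases}
\]
Each $g^J_k$ is a nonzero polynomial in $\varepsilon$. For $k\in J$ this holds because an invertible matrix has no zero row, and for $k\notin J$ because the coefficient of $\varepsilon^k$ is one. Put in the list the vector $\sigma^J$ with $\sigma^J_k=1$ if and only if the nonzero coefficient of lowest order in $g^J_k$ is positive. The running time follows because Gaussian elimination is strongly polynomial \cite{Edm}.

Now fix $\lambda$ and let $\sigma:=\sigma(\lambda)$. Choose a real $\varepsilon>0$ so small that every $g^J_k$ has the sign of its lowest-order nonzero coefficient, and that $\lambda$ lies in the polyhedron
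\[
\big\{\lambda'\in\R^p:(2\sigma_k-1)(\inner{a_k}{\lambda'}+b'_k)\ge0\ \ \forall k\in[m]\big\}.
\]
Let $\bar\lambda$ be its point of minimum Euclidean norm. By the optimality conditions and Carath\'eodory's theorem for cones, $\bar\lambda=\sum_{k\in J}\nu_ka_k$, where $J$ indexes linearly independent constraints that are tight at $\bar\lambda$, and $(2\sigma_k-1)\nu_k>0$. Tightness gives $\nu=\nu^J$. Hence $(2\sigma_k-1)g^J_k\ge0$ for every $k\in[m]$, and so $\sigma=\sigma^J$.
\end{proof}

\subsection{Proof of Theorem~\ref{th main}}

\subsubsection{The algorithm}

The algorithm performs the following three steps for $w=1,2,\dots$, until it stops.

\smallskip\noindent\textbf{Step 1: views.}
For each $X\subseteq V\cup E$ with $|X|\le w$, form a set $W$ by adding to $X$ all $k\in V$ whose row of $D$ lies in the row space of $D_{X\cap V}$. We call these sets \emph{views.} Every view satisfies $\rho(W)\le w$. Conversely, every set $X'$ with $\rho(X')\le w$ is contained in a view: take $X$ to consist of $X'\cap E$ and the indices of a row basis of $D_{X'\cap V}$.

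A \emph{labeling} $y$ of a subset of $V\cup E$ gives each of its nodes $k$ a label $y_k\in\{0,1\}$, and each of its edges $e$ a label $y_e\in e\cup\{\star\}$. The label $\star$ asserts that the monomial of $e$ equals one, and any other label points to a variable that makes it zero. The labeling is \emph{coherent} if, whenever both $e$ and $k\in e$ are labeled,
\[
y_e=\star\ \Longrightarrow\ y_k=1,\qquad\qquad y_e=k\ \Longrightarrow\ y_k=0.
\]
For each view $W$, apply Lemma~\ref{lem signs} with $A=D_{W\cap V}$ and $b=(c_k)_{k\in W\cap V}$. Let $\cL(W)$ be the set of coherent labelings of $W$ whose restriction to $W\cap V$ is in the resulting list.

\smallskip\noindent\textbf{Step 2: a linear program.}
Introduce a variable $p_W(y)\ge0$ for each view $W$ and each $y\in\cL(W)$. Impose $\sum_yp_W(y)=1$ for each $W$, and
\[
\sum_{y\in\cL(W):\ y|_{W\cap W'}=\eta}p_W(y)=\sum_{y\in\cL(W'):\ y|_{W\cap W'}=\eta}p_{W'}(y)
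\]
for all distinct views $W,W'$ and all restrictions $\eta$ to $W\cap W'$ of members of $\cL(W)\cup\cL(W')$. Thus the $p_W$ are probability distributions whose marginals agree on intersections. Let $\zeta_k$ be the probability of $y_k=1$, and $\zeta_e$ that of $y_e=\star$, in any view containing $k$ or $e$, respectively. Compute the maximum $U_w$ of
\[
\sum_{k\in V}c_k\zeta_k+\sum_{e\in E}c_e\zeta_e.
\]

\noindent\textbf{Step 3: rounding.}
Process the nodes $k$ in order. Add to the linear program of Step~2 the equations $\zeta_l=\bar x_l$ for $l<k$, and $\zeta_k=1$. Set $\bar x_k:=1$ if this program is feasible and has value $U_w$, and $\bar x_k:=0$ otherwise. At the end, if $f(\bar x)=U_w$, return $\bar x$ and stop.

\subsubsection{Correctness}

\begin{claim}\label{cl relax}
For every $w$, the linear program has a feasible solution of value $f(x^*)$ with $\zeta_k=x^*_k$ for all $k\in V$.
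\end{claim}

\begin{proof}
Extend $x^*$ to a coherent labeling $y^*$ of $V\cup E$: label $e$ by its first node $k$ with $x^*_k=0$, or by $\star$ if there is none. Let $\lambda^*$ list the values at $x^*$ of the monomials indexing the columns of $D$. Then $\partial_kf(x^*)=(D\lambda^*)_k+c_k$. By Observation~\ref{obs sign} and Lemma~\ref{lem signs}, $y^*|_W\in\cL(W)$ for every view $W$. Let $p_W$ give this labeling probability one.
\end{proof}

In particular $U_w\ge f(x^*)$, so any point returned by the algorithm is optimal. It remains to show that the algorithm stops in time.

\begin{claim}\label{cl glue}
Let $w\ge\gw(f)$. For every feasible solution of the linear program, there is a random binary point $x$ such that $\Pr[x_k=1]=\zeta_k$ for all $k\in V$, and such that the expectation of $f(x)$ is the value of the solution.
\end{claim}

\begin{proof}
Take a tree decomposition of the incidence graph with $\rho(X)\le w$ for every bag $X$. Choose a view containing $X$, and let $p_X$ be the marginal on $X$ of its distribution. The distributions of two adjacent bags have the same marginal on their intersection.

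Root the tree and draw a labeling of the root bag from its distribution. Moving away from the root, label each bag $X$ according to $p_X$, conditioned on the labels already drawn on its intersection with its parent. The other elements of $X$ are still unlabeled, because the bags containing an element form a subtree. By induction, each conditioning event has positive probability, and the labeling of each bag $X$ has distribution $p_X$.

Every pair $k,e$ with $k\in e$ lies in a bag, so the resulting labeling $y$ of $V\cup E$ is coherent. Let $x:=y|_V$. Coherence implies that $y_e=\star$ if and only if $\prod_{k\in e}x_k=1$. The claim follows by linearity of expectation.
\end{proof}

\begin{claim}\label{cl stop}
The algorithm stops no later than in iteration $w=\gw(f)$.
\end{claim}

\begin{proof}
In this iteration, Claims~\ref{cl relax} and~\ref{cl glue} give $U_w=f(x^*)$. We show by induction on $k$ that $\bar x_k=x^*_k$. If $x^*_k=1$, the solution in Claim~\ref{cl relax} satisfies the equations added in Step~3, so $\bar x_k=1$. Conversely, suppose $\bar x_k=1$, and apply Claim~\ref{cl glue} to an optimal solution of the augmented program. The random point has expected value $f(x^*)$, so every point in its support is optimal. Such a point agrees with $x^*$ before position $k$ and has a one in position $k$. The choice of $x^*$ then gives $x^*_k=1$.
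\end{proof}

\subsubsection{Running time}

Let $N:=|V|+|E|$. In iteration $w$ there are at most $(N+1)^w$ views, and each satisfies $|\cL(W)|\le(N+1)^{\rho(W)}\le(N+1)^w$. Hence the $|V|+1$ linear programs can be built with $N^{O(w)}$ operations. They have $N^{O(w)}$ variables and constraints, and their constraint matrices have entries in $\{0,\pm1\}$.

The algorithm of Tardos \cite{Tar} solves a linear program with a number of arithmetic operations polynomial in the encoding length of the constraint matrix alone, on numbers whose size is polynomial in the encoding length of the program. Iteration $w$ thus takes $N^{O(w)}$ operations on numbers of size $N^{O(w)}\poly(L)$. Together with Claim~\ref{cl stop}, this proves Theorem~\ref{th main}. \qed

\subsection{Proof of Theorem~\ref{th F}}

Suppose first that the tree decomposition is given.

\begin{claim}\label{cl bag}
For each $B\subseteq[s]$, one can compute a list $\cL(B)$ of at most $(n+1)^{\mu(B)}$ assignments of the blocks in $B$ that includes the restriction of $x^*$. This takes $(n+1)^{\mu(B)}\poly(n,s,|\I|)$ arithmetic operations on numbers of polynomial size.
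\end{claim}

\begin{proof}
As in \cite{dP24}, we fix one block at a time. Let $B=\{j_1,\dots,j_h\}$, and suppose that we have an assignment of blocks $j_1,\dots,j_{i-1}$. Consider \eqref{eq derivative} for $j=j_i$. The assignment determines $\lambda_{I,j}$ when $I\subseteq\{j_1,\dots,j_i\}$. Regard the other $\lambda_{I,j}$ as free real parameters, and let $r_i$ be their number. The derivatives \eqref{eq derivative} are affine in these parameters, so Lemma~\ref{lem signs} gives at most $(n+1)^{r_i}$ candidates for block $j_i$. We extend the assignment by each candidate. If the assignment agrees with $x^*$, then so does one of its extensions, by Observation~\ref{obs sign}.

A set $I$ contributes to $\sum_ir_i$ once for each element of $I\cap B$, except for the last one when $I\subseteq B$. Hence $\sum_ir_i=\mu(B)$. The data passed to Lemma~\ref{lem signs} are input coefficients, or partial sums of \eqref{eq derivative} at binary points, so they have polynomial size.
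\end{proof}

Assign each $I\in\I$ to one bag containing it, and let $f_B$ be the sum of the products assigned to the bag $B$. Root the tree. From the leaves upward, compute for each $y\in\cL(B)$
\[
F_B(y):=f_B(y)+\sum_{B'\text{ child of }B}\max\big\{F_{B'}(y'):y'\in\cL(B'),\ y'=y\text{ on }B\cap B'\big\},
\]
where $\max\emptyset=-\infty$. The largest value at the root is the maximum of the objective over the binary points whose restriction to each bag belongs to the list of that bag. By Claim~\ref{cl bag}, $x^*$ is such a point, so backtracking yields an optimal solution. If the inner maxima are stored in a binary trie indexed by the restriction to $B\cap B'$, the work per list entry is polynomial. This proves the second assertion of the theorem.

If $\omega(\cP)$ is fixed, then $G^*$ has bounded treewidth by Lemma~\ref{lem ports}, and an optimal tree decomposition of $G^*$ can be found in polynomial time \cite{Bod}. The same lemma converts it into a decomposition of the block graph with $\mu(B)\le2\omega(\cP)$ for every bag. The first assertion now follows from the second. \qed

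\subsection{Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor quad}]
We may assume $Q\ne0$. Up to zero columns, the gradient matrix is $2Q$. Observation~\ref{obs blocks} bounds the gradient width by a constant, and Theorem~\ref{th main} applies.
\end{proof}

For $t\ge2$, the objective of binary tensor factorization contains the terms $\prod_j\inner{x^{i,j}}{x^{i',j}}$, where $x^{i,j}$ is the $j$th vector of the $i$th outer product. The proof of Proposition~4 in the July 2024 version of \cite{dP24} treats their coefficient tensors as having rank one, but they are outer products of identity matrices. We therefore do not use that reduction. We argue directly from Lemma~\ref{lem signs}, in the manner of algorithms for vector partition problems \cite{HOR}.

\begin{proof}[Proof of Corollary~\ref{cor BTF}]
Let $\xi^j_k:=(x^{1,j}_k,\dots,x^{t,j}_k)\in\{0,1\}^t$. In both problems, the entry $b_{k_1,\dots,k_s}$ of the approximating tensor is a fixed function of $\xi^1_{k_1},\dots,\xi^s_{k_s}$. If the input has entries $a_{k_1,\dots,k_s}$, the goal is to maximize
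\[
\sum_{k_1,\dots,k_s}\big(2a_{k_1,\dots,k_s}b_{k_1,\dots,k_s}-b_{k_1,\dots,k_s}^2\big).
\]
Order the set $\{0,1\}^t$, and consider the lexicographically largest optimal solution. Fix $j$, and keep all $\xi^l_k$ with $l\ne j$ at their values in this solution. The objective becomes
\[
\sum_{k\in[n_j]}\big(\inner{a_k}{\lambda_{\xi^j_k}}+\nu_{\xi^j_k}\big),
\]
where $a_1,\dots,a_{n_j}$ are the rows of the $j$th unfolding, and the vectors $\lambda_\xi$ and scalars $\nu_\xi$, for $\xi\in\{0,1\}^t$, do not depend on $k$. In our solution, $\xi^j_k$ is therefore the largest $\xi$ maximizing $\inner{a_k}{\lambda_\xi}+\nu_\xi$. It is determined by which of the inequalities
\[
\inner{a_k}{\lambda_\xi-\lambda_{\xi'}}+\nu_\xi-\nu_{\xi'}\ge0\qquad k\in[n_j],\ \ \xi,\xi'\in\{0,1\}^t
\]
hold. As a system in the unknowns $(\lambda_\xi,\nu_\xi)_\xi$, these $4^tn_j$ inequalities have a known matrix of rank at most $2^t(r+1)$. Lemma~\ref{lem signs} gives polynomially many candidates for $(\xi^j_k)_{k\in[n_j]}$, after discarding sign vectors that identify no maximizer for some $k$. Since $s$ is fixed, we can evaluate all combinations of one candidate for each $j$.
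\end{proof}

\section{Comparison with known tractability results}\label{sec comp}

The closest earlier results assume one of the following.
\begin{itemize}
\item[C1] \emph{Low rank of the whole objective.} This includes the main theorem of \cite{dP24}, and Hessians of fixed rank \cite{HCR}. Harary \cite{Har} considers objectives in which the gain of every flip of a variable is an affine function of a given feature vector of fixed dimension. When the two flips of a variable have opposite affine functions, as needed to read one candidate from each cell, this means that $\rank(D)$ is fixed.\footnote{The definition in \cite{Har} also allows unrelated affine functions for the two flips. We make no claim in that generality, which includes the subset sum objective $-(\inner ax-b)^2$.}
\item[C2] \emph{Structure of the hypergraph alone.} This includes bounded or logarithmic primal and incidence treewidth, and $\beta$-acyclicity \cite{CHJ,BM,CDD}. See also \cite{dP25,Bor} for recent results of this kind.
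\item[C3] \emph{Supermodularity} of the objective \cite{Sch}, possibly after complementing variables.
\end{itemize}
By Proposition~\ref{prop compare}, Theorem~\ref{th main} covers fixed $\rank(D)$, and hence the main theorem of \cite{dP24}. It also covers bounded incidence treewidth. The next example lies outside all three classes.

\begin{example}\label{ex cycle}
Take $s\ge3$ blocks of $n$ variables each, with indices modulo $s$, and let
\[
f(x)=\sum_{j\in[s]}\inner{a^j}{x^j}\inner{b^j}{x^{j+1}}+\sum_{j\in[s]}\inner{c^j}{x^j},
\]
where no $a^j$ or $b^j$ has a zero component. Here $\mu(B)$ counts the edges of the cycle that meet $B$. The bags $\{1,j,j+1\}$, for $2\le j\le s-1$, show that the width is at most $5$. Theorems~\ref{th main} and~\ref{th F} both solve these instances in strongly polynomial time, with $s$ and $n$ unbounded.
\end{example}

\begin{fact}
In Example~\ref{ex cycle}, $\rank(D)\ge\lfloor s/3\rfloor$. Every factorized representation of $f$, with $s'$ blocks and family $\I'$, therefore has $s'|\I'|\ge\lfloor s/3\rfloor$.
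\end{fact}

\begin{proof}
Choose one variable in each of the blocks $3,6,\dots,3\lfloor s/3\rfloor$. Their derivatives are nonconstant and involve pairwise disjoint sets of variables, so their rows of $D$ are linearly independent. The second assertion follows from Proposition~\ref{prop compare}.
\end{proof}

\begin{fact}
The graph of Example~\ref{ex cycle} contains $K_{n,n}$. Thus its primal and incidence treewidths are at least $n$, and it is not $\beta$-acyclic for $n\ge2$. With arbitrary coefficients, Problem~\ref{E} is NP-hard on these graphs.
\end{fact}

\begin{proof}
Two consecutive blocks induce $K_{n,n}$, which has treewidth $n$ and is a minor of the incidence graph. Problem~\ref{E} is NP-hard on bipartite graphs with integer coefficients \cite[Proposition~1]{dP24}. Place such an instance on two consecutive blocks, and give all missing edges nonzero coefficients of total absolute value less than $1/2$. Rounding the optimal value recovers that of the original instance.
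\end{proof}

\begin{fact}
In Example~\ref{ex cycle}, suppose that $a^1$ is negative and all other $a^j,b^j$ are positive. Then no complementation of variables makes $f$ supermodular.
\end{fact}

\begin{proof}
A cycle through one variable of each block has exactly one edge with a negative coefficient. Complementing a variable preserves the parity of the number of such edges on the cycle, and a supermodular quadratic function has none.
\end{proof}

Our results do not contain all of C2 and C3. For logarithmic treewidth, Theorem~\ref{th main} gives only a quasi-polynomial bound, and it makes no use of $\beta$-acyclicity or supermodularity. This is consistent with Theorem~\ref{th dichotomy}, which concerns restrictions on the pattern only.

\paragraph{The quadratic case.}
Del Pia and Khajavirad \cite{dPK} combine treewidth with low-dimensional couplings and hyperplane arrangements for box-constrained quadratic programs. There, low rank serves to handle the continuous variables and their coupling to a binary part of small treewidth. In Corollary~\ref{cor quad} all variables are binary, and their graph may have arbitrarily large treewidth.

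\paragraph{Lower bounds.}
Froese, Grillo, Hertrich, and Stargalla \cite{FGHS} proved parameterized hardness of zonotope containment in the dimension. Maximizing the Euclidean norm over a zonotope in $\R^d$ was later shown to be W[1]-hard \cite{DJ,Das}, and under ETH it admits no exponent $o(d)$ \cite{Das}. Since $\max_{x,y}\inner{Ax}{Ay}=\max_x\|Ax\|^2$, this is essentially the case $s=2$ of our lower bounds. For an unbounded number of factors, Sidiropoulos, Karakasis, and Konar \cite{SKK} proved NP-hardness of the related problem of finding the smallest entry of a low-rank tensor. Each of these results concerns particular patterns, whereas Theorems~\ref{th dichotomy} and~\ref{th ETH} apply to all of them. The logarithmic gap in Theorem~\ref{th ETH} comes from the embedding theorem of \cite{Marx}, and we do not close it here.

\end{document}
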